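\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\title{Linear independence and the number of local minimizers in quadratic
root-difference minimization under elliptic annulus constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trust region subproblem has at most one local non-global minimizer. We find the
counterpart of this theorem for the problem (QR) of minimizing $x^TAx-\sqrt{x^TBx}$,
with $0\neq B\succeq0$, over an elliptic annulus in $\mathbb R^n$, $n\ge2$. If the annulus
is a single ellipsoidal surface, local minimizers with distinct objective values are
linearly independent, so there are at most $n$ local minimum values. On a general annulus
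there are at most $n+1$. Both bounds are attained for every $n$, and both also hold for
strict local minimizers counted up to sign. If $B$ has rank $r$, then $n$ can be replaced by
$r+2$, which is best possible to within one. The same results hold for minimizing a
quadratic form on an ellipsoidal surface under one two-sided homogeneous quadratic
constraint. As consequences, a quadratic program with one quadratic constraint has at most
two strict local non-global minimizers in any dimension, and (QR) is solved globally by at
most $\min\{n+1,r+3\}$ runs of an exact second-order local solver.
\end{abstract}

\section{Introduction}
We study the local minimizers of the quadratic root-difference problem
\[
{\rm (QR)}\qquad \min_{x\in\mathbb R^n}\ q(x)=x^TAx-\sqrt{x^TBx}
\qquad{\rm s.t.}\quad \alpha\le x^TCx\le\beta,
\]
and of its homogeneous quadratic companion
\[
{\rm (HQ)}\qquad \min_{x\in\mathbb R^n}\ x^TAx
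\qquad{\rm s.t.}\quad x^TCx=1,\quad \alpha\le x^TBx\le\beta .
\]
There is one standing assumption.

\begin{ass}\label{ass}
The matrices $A,B,C$ are real symmetric of order $n\ge2$, and $C\succ0$. In (QR),
$B\succeq0$, $B\ne0$ and $0<\alpha\le\beta<+\infty$. In (HQ), $B$ is arbitrary,
$-\infty\le\alpha\le\beta\le+\infty$, and the feasible set is nonempty.
\end{ass}

No genericity or simplicity of eigenvalues is required. An instance is called
\emph{one-level} if $\alpha=\beta$, or if at most one of $\alpha,\beta$ is finite.

Both problems have hidden convexity, by the theorems of Brickman \cite{B1961} and Polyak
\cite{P1998} on joint numerical ranges. Yang and Xia \cite{YX2026} used this to rewrite (QR)
as a convex problem in the two variables $(x^TAx,x^TBx)$, and proposed a Frank--Wolfe method
that computes a generalized eigenpair at every step. They also obtained (QR) as a penalty
form of a problem of type (HQ), and as a lifting of the trust region subproblem.

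Convexity in the hidden variables does not exclude local non-global minimizers in $x$. For the
trust region subproblem, Mart\'inez \cite{M1994} proved that there is at most one. His theorem
underlies the polynomial-time algorithms for several extended trust region subproblems
\cite{BM2014,HS2013}, and Wang and Xia \cite{WX2020} completed the characterization of this
minimizer. Local minimizers under one general quadratic constraint were studied in
\cite{TS2020,WSX2021}. In particular, Wang, Song and Xia \cite{WSX2021} showed that with two
variables there are at most two local non-global minimizers, and that two can occur. The work
closest to ours is that of Song, Liu, Wang and Xia \cite{SLWX2023} on homogeneous problems with
two constraints. They characterized the strict local non-global minimizers by second-order
conditions, showed that the Lagrangian Hessian there has exactly one negative eigenvalue, and
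observed that there may be infinitely many non-strict ones.

It remains to ask how many local minima these problems can have. Since continua occur, we count
either \emph{local minimum values}, that is, objective values of local minimizers, or pairs
$\pm x$ of strict local minimizers. For generic (HQ) with $\alpha=\beta$, the critical points
correspond to the tangents from a point to a plane curve of degree $n$, which gives the bound
$n(n-1)$. We know of no earlier bound of smaller order, and of no earlier examples showing that
the number is unbounded. Under Assumption \ref{ass}, we prove the following.

1. \emph{Linear independence.} In a one-level instance of (QR) or (HQ), local minimizers with
distinct objective values are linearly independent. The reason is an Obtuse Angle theorem: after
a choice of signs, the non-global ones make pairwise obtuse angles.

2. \emph{The exact count.} For either problem and either way of counting, the largest possible
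number of local minima is $n$ for one-level instances and $n+1$ in general. If $B\succeq0$ has
rank $r\ge1$, then $n$ can be replaced by $r+2$ in the upper bounds, and by $2$ if $r=1$. The
last case contains Mart\'inez's bound for spheres. Our examples attain the bounds with
$\min\{n,r+1\}$ in place of $n$. The dependence on the rank is therefore exact for $r=1$ and for
$r\ge n-1$, and a gap of one remains for the other ranks.

3. \emph{Two consequences.} A quadratic program with one quadratic equality or inequality
constraint has at most two strict local non-global minimizers. This holds in every dimension and
needs no definiteness condition. Also, any local solver that returns an exact second-order point
of (QR), without increasing the objective, solves (QR) globally in at most $\min\{n+1,r+3\}$
runs, with one eigenpair computed after each run.

We write $\lambda_{\min}(M,C)$ and $\lambda_{\max}(M,C)$ for the extreme generalized eigenvalues
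of $(M,C)$. A \emph{unit vector} satisfies $x^TCx=1$, and a \emph{plane} is a two-dimensional
linear subspace.

Section 2 turns local non-global minimizers into objects that we call folds. Section 3 proves the
Obtuse Angle theorem for folds. Section 4 derives the upper bounds, and Section 5 constructs the
extremal examples. Section 6 gives the restart algorithm, and Section 7 concludes.

\section{Fold description of the local non-global minimizers}
This section puts the optimality conditions of both problems in a common form. For (HQ) these
conditions are essentially known \cite{SLWX2023}, and we include the short proof.

\begin{defi}
An \emph{eigentriple} is a triple $(x,w,\lambda)$, with $x$ a unit vector and
$w,\lambda\in\mathbb R$, such that $Hx=0$ for $H=A-wB-\lambda C$. Put
\[
t=x^TBx,\qquad d=(B-tC)x,
\]
so that $d^Tx=0$. The eigentriple is a \emph{fold} if $H$ is not positive semidefinite, but
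$v^THv\ge0$ whenever $d^Tv=0$.
\end{defi}

\begin{defi}
Let $x$ be feasible for (QR) with $Bx\neq0$. Put $\rho=x^TCx$ and $w=1/(2\sqrt{x^TBx})$. We call
$x$ a \emph{second-order point} if there is a number $\lambda$ such that $H=A-wB-\lambda C$
satisfies
\begin{gather}
Hx=0,\qquad \lambda(\rho'-\rho)\ge0\quad\text{for all }\rho'\in[\alpha,\beta],\label{first}\\
v^THv+4w^3(x^TBv)^2\ge0\quad\text{whenever }x^TCv=0,\label{second}
\end{gather}
and, when $\alpha<\rho<\beta$, the inequality in \eqref{second} holds for all $v$.
\end{defi}

Every local minimizer $x$ of (QR) is a second-order point. If $Bx\ne0$, these are the standard
necessary conditions, because $\nabla q=2(A-wB)x$ and $\nabla^2q=2(A-wB+4w^3Bxx^TB)$. The case
$Bx=0$ cannot occur. Indeed, take $v$ with $Bv\ne0$ and rescale $x+\epsilon v$ to the ellipsoid
through $x$. Then $q$ changes by $a\epsilon-|\epsilon|\sqrt{v^TBv}+O(\epsilon^2)$ for some
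constant $a$, and this is negative for small $\epsilon$ of a suitable sign.

\begin{prop}\label{prop:fold}
Let $x$ be a second-order point of {\rm (QR)} or a local minimizer of {\rm (HQ)}, and suppose
that $x$ is not globally optimal. Then $x/\sqrt{x^TCx}$ and its multipliers $w,\lambda$ form a
fold with the following properties.
\begin{enumerate}
\item[\rm(a)] $y^THy<0$ for every feasible $y$ with a smaller objective value than $x$.
\item[\rm(b)] The two-sided constraint is active at $x$. If $\alpha<\beta$, its multiplier
($\lambda$ in {\rm (QR)}, $w$ in {\rm (HQ)}) is nonnegative at level $\alpha$ and nonpositive at
level $\beta$.
\end{enumerate}
\end{prop}

\begin{proof}
In (QR), completing the square gives, for every feasible $y$,
\begin{equation}\label{gap}
q(y)-q(x)=y^THy+\lambda(y^TCy-\rho)+w\Big(\sqrt{y^TBy}-\sqrt{x^TBx}\Big)^2\ \ge\ y^THy .
\end{equation}
This proves (a), and shows that $H$ is not positive semidefinite. Every vector is a multiple of
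$x$ plus a vector $v$ with $x^TBv=0$. Since $Hx=0$, it follows that
\begin{equation}\label{psd}
H+4w^3Bxx^TB\succeq0\quad\Longrightarrow\quad H\succeq0 .
\end{equation}
Hence $\rho\in\{\alpha,\beta\}$, and (b) follows from \eqref{first}.

In (HQ), let $y$ be feasible with $y^TAy<x^TAx$, and consider the unit vectors $z=ax+by$ near
$x$. They are feasible if the two-sided constraint is inactive. They are also feasible if $d=0$,
because then $z^TBz-t=b^2(y^TBy-t)$. In either case $x$ would be a local, hence global, minimizer
of the Rayleigh quotient on ${\rm span}\{x,y\}$, which is false. So the constraint is active and
$Bx,Cx$ are linearly independent. The standard necessary conditions now give $Hx=0$, the signs in
(b), and $v^THv\ge0$ whenever $x^TBv=x^TCv=0$. Part (a) follows from
$y^TAy-x^TAx=y^THy+w(y^TBy-t)\ge y^THy$.

Finally, in both problems, let $d^Tv=0$. Write $v=v'+ax$ with $x^TCv'=0$. Then $d^Tv'=0$, so
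$x^TBv'=0$. Therefore $v^THv=v'^THv'\ge0$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $(x,w,\lambda)$ be a fold.
\begin{enumerate}
\item[\rm(i)] $d\ne0$, and $H$ is not negative definite on any plane.
\item[\rm(ii)] $H$ is negative semidefinite on some plane. If $P\succeq0$ and $x^TPx>0$, then
$H-P$ is negative definite on that plane.
\item[\rm(iii)] If $u^THu<0$ and $v^THv<0$, then $(d^Tu)(d^Tv)(u^THv)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $d=0$, then $H\succeq0$. Every plane contains a nonzero vector orthogonal to $d$. These two
facts give (i). For (ii), choose $y$ with $y^THy<0$ and use $(ax+by)^TH(ax+by)=b^2y^THy$.

In (iii), $d^Tu$ and $d^Tv$ are nonzero by the definition of a fold. The vector
$z=(d^Tv)u-(d^Tu)v$ satisfies $d^Tz=0$, so
\[
0\le z^THz=(d^Tv)^2u^THu+(d^Tu)^2v^THv-2(d^Tu)(d^Tv)\,u^THv .
\]
The first two terms on the right are negative, and the claim follows.
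\end{proof}

\section{The Obtuse Angle theorem}
This section compares several eigentriples $(x_i,w_i,\lambda_i)$, with associated data
$H_i,t_i,d_i$. Put
\begin{equation}\label{h}
c_{ij}=x_i^TCx_j,\qquad b_{ij}=x_i^TBx_j,\qquad
h_{ij}=x_j^TH_ix_j=(w_j-w_i)t_j+\lambda_j-\lambda_i .
\end{equation}
The equation $x_i^T(H_i-H_j)x_j=0$ reads $(w_j-w_i)b_{ij}+(\lambda_j-\lambda_i)c_{ij}=0$. So if
$(w_i,\lambda_i)\ne(w_j,\lambda_j)$, there is a number $\kappa_{ij}=-\kappa_{ji}$ such that
\begin{equation}\label{kappa}
c_{ij}=\kappa_{ij}(w_i-w_j),\qquad b_{ij}=-\kappa_{ij}(\lambda_i-\lambda_j),\qquad
d_j^Tx_i=b_{ij}-t_jc_{ij}=\kappa_{ij}h_{ij}.
\end{equation}
The next identity transfers second-order information from one eigentriple to another.

\begin{lemma}[Three-point identity]\label{lem:three}
For three eigentriples with distinct pairs $(w,\lambda)$, define
\[
\Delta_{ijl}=(w_i-w_j)(\lambda_j-\lambda_l)-(w_j-w_l)(\lambda_i-\lambda_j),\qquad
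T_{ijl}=\kappa_{ij}\kappa_{jl}\kappa_{li}\Delta_{ijl}.
\]
Then $T_{ijl}$ is symmetric in its three indices, and
\begin{equation}\label{three}
(d_l^Tx_i)(d_l^Tx_j)(x_i^TH_lx_j)=-h_{il}h_{jl}T_{ijl}.
\end{equation}
If $l$ is a fold with $h_{li}<0$ and $h_{lj}<0$, then
\begin{equation}\label{rule}
h_{il}h_{jl}T_{ijl}>0 .
\end{equation}
\end{lemma}

\begin{proof}
The number $\Delta_{ijl}$ is twice the signed area of a triangle. Both it and
$\kappa_{ij}\kappa_{jl}\kappa_{li}$ change sign under a transposition, so $T_{ijl}$ is symmetric.
Next,
\[
x_i^TH_lx_j=x_i^T(H_l-H_j)x_j=(w_j-w_l)b_{ij}+(\lambda_j-\lambda_l)c_{ij}
=\kappa_{ij}\Delta_{ijl}.
\]
Multiplying by $d_l^Tx_i=-\kappa_{li}h_{il}$ and $d_l^Tx_j=\kappa_{jl}h_{jl}$ gives
\eqref{three}. Lemma \ref{lem:basic}(iii) then gives \eqref{rule}.
\end{proof}

\begin{defi}
A family of folds indexed by $1,\dots,m$ is \emph{compatible} if some vector $y$ satisfies
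$y^TH_jy<0$ for all $j$, and $\min\{h_{jl},h_{lj}\}<0$ for all $j\ne l$. Two members $j,l$ are
\emph{linked} if both $h_{jl}<0$ and $h_{lj}<0$.
\end{defi}

\begin{lemma}\label{lem:base}
A compatible family of $m\ge1$ folds has the following properties.
\begin{enumerate}
\item[\rm(i)] The numbers $w_j$ are distinct. If $B\succeq0$, then all $t_j>0$, and $w_j<w_l$
implies $\lambda_j>\lambda_l$.
\item[\rm(ii)] There is an eigentriple $(x_0,w_0,\lambda_0)$ with $H_0\succeq0$,
$t_0>\lambda_{\min}(B,C)$, and $h_{j0}<0$ for $j=1,\dots,m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $H_j\ne H_l$, since otherwise $h_{jl}=h_{lj}=0$. Write $H_l=H_j-P$ with
$P=(w_l-w_j)B+(\lambda_l-\lambda_j)C$. By Lemma \ref{lem:basic}(i) and (ii), we cannot have both
$P\succeq0$ and $x_j^TPx_j>0$. This excludes $w_j=w_l$ with $\lambda_j<\lambda_l$. If
$B\succeq0$, then $t_j>0$ because $d_j\ne0$. So it also excludes $w_j<w_l$ with
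$\lambda_j\le\lambda_l$.

(ii) Since $d_1\ne0$, $B$ is not a multiple of $C$. After perturbing and scaling $y$, we may
assume that it is a unit vector and that $\tau=y^TBy$ lies strictly between
$\lambda_{\min}(B,C)$ and $\lambda_{\max}(B,C)$. The concave function
$w\mapsto\lambda_{\min}(A-wB,C)+w\tau$ then tends to $-\infty$ as $|w|\to\infty$, so it has a
maximizer $w_0$.

Let $\lambda_0=\lambda_{\min}(A-w_0B,C)$. The one-sided derivatives at $w_0$ are $\tau$ minus the
largest and the smallest value of $x^TBx$ on the unit vectors of $\ker H_0$. Hence some unit
vector $x_0\in\ker H_0$ has $t_0=\tau$. Since $H_j-H_0$ is a combination of $B$ and $C$,
\[
h_{j0}=x_0^T(H_j-H_0)x_0=y^T(H_j-H_0)y\le y^TH_jy<0 .\qedhere
\]
\end{proof}

\begin{theorem}[Obtuse Angle Theorem]\label{thm:obtuse}
In a compatible family of $m$ folds, the signs of $x_1,\dots,x_m$ can be chosen so that, for
$j\ne l$,
\[
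x_j^TCx_l>0\ \text{ if $j,l$ are linked},\qquad x_j^TCx_l<0\ \text{ otherwise}.
\]
If no two members are linked, then $m\le n-1$. If in addition $B\succeq0$ has rank $r$, then
$m\le r+1$, and $m\le1$ when $r=1$.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of signs.} Take $(x_0,w_0,\lambda_0)$ from Lemma \ref{lem:base}. Its pair
$(w_0,\lambda_0)$ differs from those of the folds, because $H_0\succeq0$. Since $h_{j0}<0$, we
have $d_j^Tx_0\ne0$, so $\kappa_{j0}\neq0$ by \eqref{kappa}. Replace $x_j$ by $-x_j$ where
necessary, which changes none of the numbers $h_{ij}$, so that
\begin{equation}\label{half}
d_0^Tx_j=\kappa_{j0}h_{j0}>0,\qquad j=1,\dots,m .
\end{equation}

\emph{Step 2: angles with respect to $H_0$.} Fix two members and name them so that $h_{lj}<0$.
Applying \eqref{rule} to the indices $0,j,l$ gives $h_{0l}h_{jl}T_{0jl}>0$. As $h_{0l}\ge0$, we
get $h_{jl}T_{0jl}>0$. On the other hand, \eqref{three} at the eigentriple $0$ gives
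\[
(d_0^Tx_j)(d_0^Tx_l)(x_j^TH_0x_l)=-h_{j0}h_{l0}T_{0jl}.
\]
Thus $h_{jl}\neq0$, and $x_j^TH_0x_l$ has the sign of $-h_{jl}$. It is positive for a linked pair
and negative for any other pair.

\emph{Step 3: angles with respect to $C$.} Let $L$ be the affine function with $L(w_j)=\lambda_j$
and $L(w_l)=\lambda_l$. The matrix
\[
M=A-w_0B-L(w_0)C=H_0+(\lambda_0-L(w_0))C
\]
is an affine combination of $H_j$ and $H_l$. Hence $x_j^TMx_l=0$, that is,
\[
x_j^TH_0x_l=(L(w_0)-\lambda_0)\,c_{jl}.
\]
The left side is nonzero, so it suffices to exclude $L(w_0)<\lambda_0$. In that case $M\succ0$.
If $M$ is a convex combination of $H_j$ and $H_l$, then $h_{lj}<0$ gives $x_j^TMx_j\le0$, a
contradiction. Otherwise one of these two matrices, say $H'$, equals $\theta M+(1-\theta)H''$,
where $H''$ is the other and $0<\theta<1$. By Lemma \ref{lem:basic}(ii),
$(1-\theta)H''=H'-\theta M$ is negative definite on a plane. This contradicts
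Lemma \ref{lem:basic}(i), and the first assertion is proved.

\emph{Step 4: the dimension bound.} Suppose that no two members are linked. We use the classical
argument that pairwise obtuse vectors in an open half-space are independent. Let
$\sum_{j=0}^ma_jx_j=0$, and put
\[
u=\sum_{j\ge1,\ a_j>0}a_jx_j,\qquad v=\sum_{j\ge1,\ a_j<0}|a_j|x_j .
\]
Then $u-v=-a_0x_0$, so $u^TH_0v=u^TH_0u\ge0$. By Step 2, one of the two sums is empty. Since
$d_0^Tu=d_0^Tv$, \eqref{half} shows that both are empty, and then $a_0=0$. So $x_0,\dots,x_m$ are
linearly independent, and $m\le n-1$.

\emph{Step 5: the rank bound.} Suppose also that $B\succeq0$ has rank $r$. By \eqref{kappa} and
Lemma \ref{lem:base}(i), $b_{jl}$ has the sign of $c_{jl}$, which is negative. The vectors
$B^{1/2}x_j$, $j\ge1$, are therefore pairwise obtuse in a space of dimension $r$. The last $m-1$
of them lie in an open half-space determined by the first, so they are independent as in Step 4.
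Hence $m\le r+1$.

Finally, let $B=gg^T$. If $\lambda_j<\lambda_0$, then
$H_j=H_0-(w_j-w_0)B+(\lambda_0-\lambda_j)C$ is positive definite on the hyperplane $g^\perp$,
contrary to Lemma \ref{lem:basic}(ii). So $\lambda_j\ge\lambda_0$. By \eqref{half},
$\kappa_{j0}<0$, and therefore
\[
(g^Tx_0)(g^Tx_j)=b_{j0}=-\kappa_{j0}(\lambda_j-\lambda_0)\ge0 .
\]
Both factors on the left are nonzero, since $t_0,t_j>0$. Thus all the numbers $g^Tx_j$ have the
same sign. This rules out $b_{jl}<0$, so $m\le1$.
\end{proof}

To pass from one level to an annulus, we need to know where linked pairs can lie.

\begin{lemma}\label{lem:between}
Let $i,j,l$ belong to a compatible family. If $j,l$ are linked and $w_i$ lies strictly between
$w_j$ and $w_l$, then $i$ is linked to both $j$ and $l$.
\end{lemma}

\begin{proof}
Choose signs as in Theorem \ref{thm:obtuse}, and let $L$ be as in Step 3. For some
$\theta\in(0,1)$,
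\[
M:=\theta H_j+(1-\theta)H_l=H_i+(\lambda_i-L(w_i))C .
\]
The Gram matrix of $x_j,x_l$ with respect to $M$ is
${\rm diag}((1-\theta)h_{lj},\theta h_{jl})\prec0$. Since $H_i$ is not negative definite on any
plane, $\lambda_i<L(w_i)$. This has two consequences. First,
$\theta h_{ji}+(1-\theta)h_{li}=x_i^TMx_i<0$, so $h_{ji}<0$ or $h_{li}<0$. Second, the second
divided difference $\Lambda$ of $\lambda$ with respect to $w$ at the three points is positive. By
\eqref{kappa},
\[
T_{ijl}=\frac{c_{ij}c_{jl}c_{li}\,\Delta_{ijl}}{(w_i-w_j)(w_j-w_l)(w_l-w_i)}
=c_{ij}c_{jl}c_{li}\Lambda .
\]

Suppose that $h_{li}<0$. Then \eqref{rule} gives $(c_{il}h_{il})(c_{jl}h_{jl})\,c_{ij}\Lambda>0$.
Both bracketed factors are negative by Theorem \ref{thm:obtuse}. Hence $c_{ij}>0$, so $i,j$ are
linked, and in particular $h_{ji}<0$. Symmetrically, $h_{ji}<0$ implies that $i,l$ are linked and
that $h_{li}<0$. One of the two hypotheses holds, so both conclusions hold.
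\end{proof}

\section{Number of local minimizers of (QR) and (HQ)}
We now apply Section 3 to the folds of Proposition \ref{prop:fold}.

\begin{prop}\label{prop:linked}
Take finitely many non-global second-order points of {\rm (QR)}, or local non-global minimizers
of {\rm (HQ)}, with distinct objective values. Their folds form a compatible family with at most
one linked pair. In a one-level instance there is no linked pair.
\end{prop}

\begin{proof}
Compatibility follows from Proposition \ref{prop:fold}(a), applied to a global minimizer and to
the lower point of each pair.

We first show that two points $j,l$ on the same level of the two-sided constraint are not linked.
Suppose that $P=-h_{jl}$ and $Q=-h_{lj}$ are both positive. By \eqref{h},
\begin{equation}\label{sum}
P+Q=(w_j-w_l)(t_l-t_j).
\end{equation}
In (HQ) we have $t_j=t_l$, which is a contradiction.

In (QR) the two points are $\sqrt\rho\,x_j$ and $\sqrt\rho\,x_l$, with $t_j=1/(4\rho w_j^2)$ and
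$t_l=1/(4\rho w_l^2)$. Put $\delta=|w_j-w_l|>0$. The vectors $x_j,x_l$ are not parallel, since
$h_{jl}\ne0$. So $c_{jl}^2<1$ and $\kappa_{jl}^2<\delta^{-2}$. Apply \eqref{second} at
$\sqrt\rho\,x_j$ with $v=x_l-c_{jl}x_j$. Here $v^TH_jv=-P$ and
$x_j^TBv=d_j^Tx_l=-\kappa_{lj}Q$. Doing the same at the other point, we obtain
\[
P<\frac{4\rho w_j^3Q^2}{\delta^2},\qquad Q<\frac{4\rho w_l^3P^2}{\delta^2}.
\]
Substitute each inequality into the other and take cube roots:
\[
P>\frac{\delta^2}{4\rho w_jw_l^2},\qquad Q>\frac{\delta^2}{4\rho w_j^2w_l}.
\]
The sum of these two lower bounds is $\delta^2(w_j+w_l)/(4\rho w_j^2w_l^2)$, which is exactly the
right side of \eqref{sum}. This is again a contradiction. By Proposition \ref{prop:fold}(b), the
one-level case is proved.

Now let $\alpha<\beta$ be finite, and order the family by $w$. In (HQ),
Proposition \ref{prop:fold}(b) shows that all members on one level precede all members on the
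other. The same holds in (QR), because $\lambda$ decreases strictly with $w$ by
Lemma \ref{lem:base}(i). A linked pair has one member on each level. A third member between them
would be linked to both by Lemma \ref{lem:between}, although it shares a level with one of them.
So the only pair that can be linked is the consecutive pair at which the level changes.
\end{proof}

\begin{theorem}[Number of local minima]\label{thm:count}
Consider {\rm (QR)} or {\rm (HQ)} under Assumption \ref{ass}, and let $r={\rm rank}\,B$. Put
\[
N=\begin{cases}
2, & B\succeq0,\ r=1,\\
\min\{n,r+2\}, & B\succeq0,\ r\ge2,\\
n, & \text{otherwise.}
\end{cases}
\]
A one-level instance has at most $N$ local minimum values, and every instance has at most $N+1$.
The same bounds hold for the number of pairs $\pm x$ of strict local minimizers and, in
{\rm (QR)}, for the number of objective values of second-order points.
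\end{theorem}

\begin{proof}
Take any finite set of non-global values, and one point for each. By
Proposition \ref{prop:linked}, deleting at most one point, and none in the one-level case, leaves
a compatible family with no linked pair. By Theorem \ref{thm:obtuse} it has at most $N-1$ members.
Adding the optimal value proves the bounds on values.

Now let $z_1,\dots,z_k$ be strict local minimizers, distinct up to sign, and let $f$ be the
objective. The matrices $z_jz_j^T$ are distinct, so some symmetric $E$ makes the numbers
$z_j^TEz_j$ distinct. Choose small closed balls $U_j$ centered at $z_j$ such that $z_j$ is the only
minimizer of $f$ on the feasible part of $U_j$, and the intervals $I_j=\{x^TEx:x\in U_j\}$ are
disjoint. Replace $A$ by $A+\epsilon E$ with $\epsilon>0$ small. The minimum on the feasible part
of $U_j$ is then attained only in the interior of $U_j$, and it belongs to
$f(z_j)+\epsilon I_j$. The new instance has $k$ distinct local minimum values, so $k$ obeys the
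bounds.
\end{proof}

The problem $\min\{y^TGy+2g^Ty:\|y\|=1\}$ is (HQ) with $x=(\xi,y)$, $C=I/2$, $x^TBx=\xi^2$ and
$\alpha=\beta=1$. Here $N=2$, in agreement with \cite{M1994}.

\begin{cor}[Linear independence]\label{cor:indep}
In a one-level instance of {\rm (QR)} or {\rm (HQ)}, local minimizers with distinct objective
values are linearly independent.
\end{cor}

\begin{proof}
Let $k\ge2$ such points span a subspace $V$. They lie on one ellipsoid and have distinct values,
so $\dim V\ge2$. They remain local minimizers of the problem restricted to $V$, which again
satisfies Assumption \ref{ass}. Theorem \ref{thm:count} gives $k\le\dim V$.
\end{proof}

The corollary fails with three homogeneous constraints. The equations
$\xi_1^2=\xi_2^2=\xi_3^2=1$ define four pairs of isolated points in $\mathbb R^3$, and a generic
quadratic form takes four distinct values on them.

\begin{cor}[One quadratic constraint]\label{cor:gt}
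Let $f,g$ be real polynomials of degree at most two on $\mathbb R^p$. Each of the problems
$\min\{f(y):g(y)\le0\}$ and $\min\{f(y):g(y)=0\}$ has at most two strict local non-global
minimizers.
\end{cor}

\begin{proof}
Suppose that there are three, and let $\bar y$ be feasible with a smaller value than all of them.
Write $f=x^TAx$ and $g=x^TBx$ with $x=(1,y)$. Perturb $A$ as in the proof of
Theorem \ref{thm:count}. We obtain three closed balls such that the minima of $f$ on their feasible
parts are distinct, exceed $f(\bar y)$, and are attained only in the interiors of the balls. For
small $\eta>0$ the same is true of $f(y)/(1+\eta\|y\|^2)$. Let $y_1,y_2,y_3$ be minimizers of this
ratio on the three feasible parts.

After normalization, the vectors $(1,y_j)$ are local non-global minimizers, with distinct values,
of a one-level instance of (HQ) with $C={\rm diag}(1,\eta I)$. By Proposition \ref{prop:linked} and
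Theorem \ref{thm:obtuse}, $c_{12}c_{23}c_{31}<0$. This product does not depend on the signs of the
vectors. But the balls are bounded, so $1+\eta y_j^Ty_l>0$ for small $\eta$, a contradiction.
\end{proof}

The bound is attained. For small $\epsilon>0$, the function $(y_1+y_2-5/2)^2+\epsilon y_1$ on the
hyperbola $y_1y_2=1$ has strict local minimizers with distinct values near $(1/2,2)$, $(2,1/2)$ and
$(-1,-1)$.

\section{Instances attaining the bounds}
A local minimizer on a smooth manifold is \emph{nondegenerate} if the Hessian on the manifold is
positive definite there. This condition is vacuous in dimension zero. By the implicit function
theorem, a nondegenerate minimizer on a regular level set persists under small changes of the data
considered below, and depends analytically on them.

\begin{lemma}\label{lem:example}
For each $k\ge2$ there are symmetric matrices $A,C,D$ of order $k$, with $C\succ0$ and with $D$
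having $k-1$ positive eigenvalues and one negative eigenvalue, such that $x^TAx/x^TCx$ has $k$
nondegenerate local minimizers on the projective quadric $x^TDx=0$.
\end{lemma}

\begin{proof}
For $k=2$ the quadric consists of two points. Suppose that the claim holds for $k$. Diagonalize $C$
and $D$ simultaneously, so that $x=(y,\xi)\in\mathbb R^{k-1}\times\mathbb R$ and
\[
x^TDx=\|y\|^2-\xi^2,\qquad x^TCx=\gamma_0\xi^2+\sum_{i=1}^{k-1}\gamma_iy_i^2 .
\]
Fix $\eta>0$ with $\eta\gamma_i<2\gamma_0$ for all $i\ge1$. Add a variable $\tau$, and consider
\[
R(x,\tau)=\frac{x^TAx+\tau^2}{x^TCx}\qquad\text{on}\qquad
\mathcal Q_\epsilon:\ \|y\|^2=(\xi-\epsilon\tau)\big(\xi-(1+\eta)\epsilon\tau\big).
\]
For $\epsilon>0$, the form defining $\mathcal Q_\epsilon$ has $k$ positive eigenvalues and one
negative eigenvalue.

The $k$ old minimizers, with $\tau=0$, are regular points of $\mathcal Q_0$ and nondegenerate
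minimizers of $R$ on it. They persist for small $\epsilon>0$.

Next use the affine chart $\tau=1/\epsilon$. There
\[
\epsilon^2R=\frac{1+\epsilon^2x^TAx}{x^TCx},\qquad
\mathcal Q_\epsilon:\ \|y\|^2=(1-\xi)(1+\eta-\xi).
\]
Near $(y,\xi)=(0,1)$ the quadric is the graph $\xi=1-\|y\|^2/\eta+O(\|y\|^4)$. On it,
\[
x^TCx=\gamma_0+\sum_{i=1}^{k-1}(\gamma_i-2\gamma_0/\eta)\,y_i^2+O(\|y\|^4).
\]
So $1/x^TCx$ has a nondegenerate minimizer at this point, and $\epsilon^2R$ has one nearby for
small $\epsilon$. It differs from the previous $k$, because $|\tau|/\|x\|$ tends to infinity for it
and to zero for them. Finally, add a small positive multiple of $\tau^2$ to the denominator to make
it positive definite.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:sharp}
Let $n\ge2$, $1\le r\le n$ and $k=\min\{n,r+1\}$. Each of {\rm (QR)} and {\rm (HQ)} has instances
in $\mathbb R^n$, with $B\succeq0$ of rank $r$, that have at least $k$ pairs of strict local
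minimizers when $\alpha=\beta$, and at least $k+1$ pairs for suitable $\alpha<\beta$. The same is
true for local minimum values. In particular, the bounds $n$ and $n+1$ are attained with
$B\succ0$.
\end{theorem}

\begin{proof}
\emph{Step 1: one level.} Take $A,C,D$ of order $k$ from Lemma \ref{lem:example}, and put
$B=C+bD$ with $b>0$. If $r=n$, take $b$ small, so that $B\succ0$. If $r<n$, take the least $b$ for
which $B$ is singular. Since $D$ has just one negative eigenvalue, $B\succeq0$ then has rank
$k-1=r$. With $\alpha=\beta=1$, (HQ) has $k$ pairs of nondegenerate minimizers.

For (QR), keep $\alpha=\beta=1$ and replace $A$ by $B/2+\epsilon A$. With $u=\sqrt{x^TBx}-1$, the
objective becomes
\[
\tfrac12u^2-\tfrac12+\epsilon\,x^TAx .
\]
Near each minimizer of (HQ), complete $u$ to coordinates $(u,s)$ on the ellipsoid, and write
$x^TAx=a(u,s)$. The critical point equations are $u+\epsilon a_u=0$ and $a_s=0$. Since
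$a_{ss}\succ0$, they have a nearby solution for small $\epsilon>0$. The Hessian there has $uu$
entry $1+O(\epsilon)$, with Schur complement $\epsilon a_{ss}+O(\epsilon^2)\succ0$. So (QR) also
has $k$ pairs of nondegenerate minimizers.

If $k<n$, append variables $x'\in\mathbb R^{n-k}$. Add $\mu\|x'\|^2$ to $x^TAx$, add $\|x'\|^2$ to
$x^TCx$, and leave $x^TBx$ unchanged. The old minimizers, with $x'=0$, keep their multipliers. Each
Lagrangian Hessian gains the block $2(\mu-\lambda)I$, so they remain nondegenerate minimizers for
large $\mu$. After a further small change of $A$, as in Theorem \ref{thm:count}, their values are
distinct. Call them $\pm z_1,\dots,\pm z_k$, where $z_1$ is non-global.

\emph{Step 2: two levels.} Let $g$ be the form in the two-sided constraint. Let $\mathcal X$ be
the set $\{Bx\ne0\}$ for (QR) and the unit ellipsoid for (HQ). Near each $z_j$, complete $g$ to
coordinates $(g,s)$ on $\mathcal X$. For $\rho$ near $1$, the level $g=\rho$ has a nondegenerate
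minimizer near $z_j$, and its value $v_j(\rho)$ is analytic in $\rho$. Subtracting $\theta g$ from
the objective only changes $A$, and replaces $v_j(\rho)$ by $v_j(\rho)-\theta\rho$. Each strict
local minimizer of this function on a short interval $[\alpha,\beta]$ around $1$ gives a strict
local minimizer of the new problem.

We claim that $v_1''(1)<0$. For $\theta=v_1'(1)$, the point $z_1$ is critical on $\mathcal X$, and
$v_1''(1)$ is the Schur complement of the positive definite $ss$ block of the Hessian. If
$v_1''(1)\ge0$, the Hessian on $\mathcal X$ is positive semidefinite. This gives $H\succeq0$ at
$z_1$, directly for (HQ) and by \eqref{psd} for (QR). That contradicts
Proposition \ref{prop:fold}, and the claim follows.

Choose $\alpha<1<\beta$ close to $1$, so that $v_1'(\beta)<v_1'(\alpha)$. Choose $\theta$ strictly
between these two numbers, such that no $v_j'$ is identically $\theta$. Then both $\alpha$ and
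$\beta$ are strict local minimizers of $v_1(\rho)-\theta\rho$ on $[\alpha,\beta]$. For $j\ge2$,
the function $v_j(\rho)-\theta\rho$ is analytic and nonconstant, so it has at least one strict
local minimizer there. This gives $k+1$ pairs. The perturbation in the proof of
Theorem \ref{thm:count} then gives $k+1$ distinct local minimum values.
\end{proof}

\section{A finite restart algorithm for globally solving (QR)}
Lucidi, Palagi and Roma \cite{LPR1998} solved the trust region subproblem by combining a bound on
the number of critical values with an explicit escape step. Theorem \ref{thm:count} allows the same
strategy for (QR), carried out entirely in the variable $x$. By a \emph{local solver} we mean any
procedure that, from a feasible point, returns an exact second-order point with no larger objective
value.

\medskip
\noindent\textbf{Algorithm 1.} Start from any feasible point.
\begin{enumerate}
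\item Run the local solver. Let $x$ be its output, with $\rho$ and $H$ as in \eqref{first}.
\item Compute a minimum generalized eigenpair $(\nu,y)$ of $(H,C)$. If $\nu\ge0$, return $x$.
\item Put $F=B-(x^TBx/\rho)C$ and $z=(y^TFy)x-2(x^TFy)y$. Rescale $z$ so that $z^TCz=\rho$, and go
to step 1 with starting point $z$.
\end{enumerate}

\begin{theorem}
Algorithm 1 returns a global minimizer of {\rm (QR)} after at most
$\min\{n+1,{\rm rank}\,B+3\}$ runs of the local solver and as many eigenpair computations.
\end{theorem}

\begin{proof}
If $\nu\ge0$, then $H\succeq0$, and $x$ is globally optimal by \eqref{gap}. Otherwise $y^THy<0$. As
in the last paragraph of the proof of Proposition \ref{prop:fold}, \eqref{second} then implies
$x^TFy\ne0$. Since $x^TFx=0$ and $Hx=0$, the vector $z$ satisfies, before rescaling,
\[
z^TFz=0,\qquad z^THz=4(x^TFy)^2\,y^THy<0 .
\]
In particular $z\ne0$. After rescaling, $z^TCz=\rho$ and $z^TBz=x^TBx$. So $z$ is feasible, and
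\eqref{gap} gives $q(z)-q(x)=z^THz<0$. The outputs of step 1 are therefore second-order points with
strictly decreasing values, and Theorem \ref{thm:count} bounds their number.
\end{proof}

\section{Conclusion}
For (QR) and (HQ) on one level, the general form of Mart\'inez's theorem is that local minimizers
with distinct values are linearly independent. A second level adds at most one local minimum value.
The largest possible numbers of local minima are exactly $n$ and $n+1$. For $B\succeq0$ of rank $r$
with $2\le r\le n-2$, the one-level maximum is $r+1$ or $r+2$, and the general maximum is $r+2$ or
$r+3$. We have not determined which of these values is correct.

\begin{thebibliography}{99}
\bibitem{BM2014} D. Bienstock and A. Michalka, Polynomial solvability of variants of the
trust-region subproblem, Proc. 25th ACM--SIAM Symposium on Discrete Algorithms (2014), 380--390.
\bibitem{B1961} L. Brickman, On the field of values of a matrix, Proc. Amer. Math. Soc. 12 (1961),
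61--66.
\bibitem{HS2013} Y. Hsia and R.-L. Sheu, Trust region subproblem with a fixed number of additional
linear inequality constraints has polynomial complexity, arXiv:1312.1398 (2013).
\bibitem{LPR1998} S. Lucidi, L. Palagi and M. Roma, On some properties of quadratic programs with a
convex quadratic constraint, SIAM J. Optim. 8 (1998), 105--122.
\bibitem{M1994} J. M. Mart\'inez, Local minimizers of quadratic functions on Euclidean balls and
spheres, SIAM J. Optim. 4 (1994), 159--176.
\bibitem{P1998} B. T. Polyak, Convexity of quadratic transformations and its use in control and
optimization, J. Optim. Theory Appl. 99 (1998), 553--583.
\bibitem{SLWX2023} M. Song, H. Liu, J. Wang and Y. Xia, On local minimizers of nonconvex
homogeneous quadratically constrained quadratic optimization with at most two constraints,
SIAM J. Optim. 33 (2023), 267--293.
\bibitem{TS2020} A. Taati and M. Salahi, On local non-global minimizers of quadratic optimization
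problem with a single quadratic constraint, Numer. Funct. Anal. Optim. 41 (2020).
\bibitem{WSX2021} J. Wang, M. Song and Y. Xia, On local minimizers of generalized trust-region
subproblem, arXiv preprint (2021).
\bibitem{WX2020} J. Wang and Y. Xia, Closing the gap between necessary and sufficient conditions
for local nonglobal minimizer of trust region subproblem, SIAM J. Optim. 30 (2020), 1980--1995.
\bibitem{YX2026} M. Yang and Y. Xia, Global optimization of quadratic root-difference minimization
under elliptic annulus constraints, arXiv:2605.29294 (2026).
\end{thebibliography}
\end{document}
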